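# Counting Reverse Nearest Neighbors with Half-Balls

Claude

*Autonomous unpublished manuscript*

***Abstract.* The incremental Local Outlier Factor (LOF) algorithm of Pokrajac, Lazarevic and Latecki rests on one geometric theorem: the maximal number of reverse $k$-nearest neighbors of a record is proportional to $k$, exponential in the dimension $D$, and independent of the size of the data set. Their bound is of order $k2^D\sqrt D$. In this paper, the bound $12k\,2^D$ is proved for every finite set of distinct points in Euclidean space $\mathbb R^D$, with ties among distances allowed. The proof expands squared norms and compares a half-ball with a ball. It needs no covering by cones, greedy selection, kissing number or spherical integral. Short supplementary arguments recover the exact constant of the original bound for $D\ge2$, give an exponential lower bound, and bound the number of LOF values changed by an insertion or deletion.**

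## I. INTRODUCTION

An outlier detector for a data stream has to revise its scores whenever a record arrives or expires. This is practical when each event affects few of the stored records. For the LOF score [1], the changes start at the *reverse* $k$-nearest neighbors of the record, that is, the records which count it among their own $k$ nearest neighbors.

Pokrajac, Lazarevic and Latecki [2] base the analysis of their incremental algorithm on the maximal number $F$ of such neighbors. Their main result (Theorem 5 in [2]) states that $F$ is proportional to $k$, exponential in $D$, and independent of the number $n$ of records. The quantitative bound given there is

$$F\le k\,h,\qquad h=\frac{\int_0^{\pi}\sin^{D-2}\varphi\,d\varphi}{\int_0^{\pi/6}\sin^{D-2}\varphi\,d\varphi}=\Theta\big(2^D\sqrt D\big). \tag{1}$$

In this paper, we give a short proof that $F\le 12k\,2^D$ for distinct records in Euclidean space, which improves the order of (1) by a factor $\sqrt D$. Each reverse neighbor receives one half of a unit ball. All these half-balls lie in a ball of radius 2, and no point is covered more than $6k$ times.

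The contribution is the proof. Sharper bounds on $F$ are already known by longer arguments.

## II. BACKGROUND

Throughout, $k,D\ge1$, and a *data set* $S$ is a finite set of more than $k$ distinct points (records) of $\mathbb R^D$ with the Euclidean norm. For $q\in S$, the following quantities are defined [1, 2]:

1. **$k$-distance**$(q)$ is the $k$-th smallest of the distances from $q$ to the other records.
2. **$k$NN**$(q)$ is the set of other records at distance at most $k$-distance$(q)$ from $q$, and **$k$RNN**$(p)=\{q: p\in k\mathrm{NN}(q)\}$.
3. **lrd**$(q)$ is the reciprocal of the mean, over $o\in k\mathrm{NN}(q)$, of the reachability distance $\max(\|q-o\|,\ k\text{-distance}(o))$.
4. **LOF**$(q)$ is the mean of $\mathrm{lrd}(o)/\mathrm{lrd}(q)$ over $o\in k\mathrm{NN}(q)$.

Let $F$ be the supremum of $|k\mathrm{RNN}(p)|$ over all data sets in $\mathbb R^D$ and all their records $p$. Distinctness is necessary, since each of $n$ identical records would have $n-1$ reverse neighbors.

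The earlier proofs known to us fall into two groups.

**1. "Covering" proofs.** Space is covered by cones with vertex $p$ and opening $60^\circ$, and each cone is shown to contain at most $k$ reverse neighbors. This is Stone's lemma [3], [4, Corollary 11.1], which is still the usual route [5]. One must then construct a covering and bound its size. The proof in [2] is of this type. It uses $h$ as the number of cones, although $h$ is only shown to be a *lower* bound on that number. Independence of $n$ is unaffected, but the argument does not establish (1) itself.

**2. "Greedy" proofs.** The farthest reverse neighbor is selected, those near it are discarded, and the step is repeated. The selected directions are at least $60^\circ$ apart, so $F\le k\tau_D$, where $\tau_D$ is the kissing number. For this bound see Miller, Teng, Thurston and Vavasis [6], Bahadır and Ceyhan [7, Lemma 4.2], and Fichtenberger and Rohde [8]. It remains to bound $\tau_D$:

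- Packing disjoint balls gives $\tau_D<3^D$, which is exponentially weaker than (1).
- Packing disjoint spherical caps gives $\tau_D\le h$ (see [9]). The order $2^D\sqrt D$ then follows from estimates of the two integrals in (1). This is the simplest complete earlier proof at that strength that we know.
- Much deeper methods give $\tau_D\le2^{(0.401+o(1))D}$ [10]. See [11] for the 2026 improvements of such bounds.

The proof below lets the balls overlap and controls the overlap by a sum of squared distances. That idea, with the identity in Eq. (3), is due to Blichfeldt [12]. Rankin [13] adapted it to spherical caps, and Elkies [14] gives a short related argument for packings of space. We regard the half-ball observation in Lemma 1 as folklore, and the $60^\circ$ observation is common to all the proofs above.

What we have not found elsewhere is the application of these tools directly to the whole set of reverse neighbors. The sum of squares handles every $k$ at once, so nothing has to be selected or covered. The half-ball has an obvious volume, so nothing has to be estimated.

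## III. METHODOLOGY

### A. The number of reverse nearest neighbors

**Theorem 1.** For every data set $S\subset\mathbb R^D$ and every $p\in S$,

$$|k\mathrm{RNN}(p)|\le 12\,k\,2^D.$$

To prove Theorem 1, we put $p$ at the origin, write $R=k\mathrm{RNN}(p)$, and establish two lemmas. Each $q\in R$ has $\|q\|\le k\text{-distance}(q)$. Therefore

$$\text{for each } q\in R,\ \text{at most } k \text{ records } r \text{ (counting } r=q) \text{ satisfy } \|q-r\|<\|q\|. \tag{2}$$

**Definition 1.** For $q\in R$, let $\hat q=\sqrt3\,q/\|q\|$. Let $H_q$ be the half of the unit ball around $\hat q$ that faces the origin:

$$H_q=\{\hat q+z:\ \|z\|\le1,\ \langle z,\hat q\rangle\le0\}.$$

**Lemma 1.** Each $H_q$ lies in the closed ball of radius 2 around the origin.

*Proof.* $\|\hat q+z\|^2=3+2\langle z,\hat q\rangle+\|z\|^2\le4$. □

**Lemma 2.** No point $x$ lies in $H_q$ for more than $6k$ records $q\in R$.

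*Proof.* Let $Q=\{q\in R:x\in H_q\}$ and $m=|Q|$. By (2), at most $km$ of the $m^2$ ordered pairs $(q,r)\in Q^2$ have $\|q-r\|<\|q\|$, and at most $km$ have $\|q-r\|<\|r\|$.

For every other pair, $qr$ is a longest side of the (possibly degenerate) triangle $0qr$. The angle at $0$ is then at least $60^\circ$, so $\|\hat q-\hat r\|^2\ge3$. Hence

$$3(m^2-2km)\ \le\ \sum_{q,r\in Q}\|\hat q-\hat r\|^2\ =\ 2m\sum_{q\in Q}\|\hat q-x\|^2-2\Big\|\sum_{q\in Q}(\hat q-x)\Big\|^2\ \le\ 2m^2. \tag{3}$$

The equality comes from expanding $\|(\hat q-x)-(\hat r-x)\|^2$, and the last step uses $\|\hat q-x\|\le1$. Thus $m\le6k$. □

*Proof of Theorem 1.* Take the volume of the unit ball as the unit of volume. The $|R|$ half-balls have volume $1/2$ each. They lie in a ball of volume $2^D$ and cover each point at most $6k$ times. So $|R|/2\le6k\,2^D$. □

### B. Constants and the lower bound

The proof of Theorem 1 is complete, and nothing below is needed for it. We first note that the base 2 can be lowered by changing one number.

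**Corollary 1.** $F\le6k(D+1)\,3^{D/2}$.

*Proof.* Replace $\sqrt3$ by $\sqrt t$ in Definition 1, with $t>2$. The radius in Lemma 1 becomes $\sqrt{t+1}$, and (3) becomes $t(m^2-2km)\le2m^2$. Hence

$$F\le\frac{4kt}{t-2}\,(t+1)^{D/2}.$$

For $t=2+2/D$ we have $t/(t-2)=D+1$ and $(t+1)^{D/2}\le e^{1/3}3^{D/2}$. Finally, $4e^{1/3}<6$. □

In low dimensions, the constant $h$ is smaller than ours; for example, $h=6$ when $D=2$. The same volume count gives that constant too, if caps replace the half-balls. This is the argument of Stone's lemma, with an average over all cones in place of a covering.

**Theorem 2.** For $D\ge2$, $F\le kh$.

*Proof.* With $p$ and $R$ as before, assign to $q\in R$ the cap of unit vectors making an angle less than $30^\circ$ with $q$. By polar coordinates, this cap is a fraction $1/h$ of the unit sphere.

Among the records whose caps contain a given unit vector, let $q$ have the largest norm. Each such record $r$ makes an angle less than $60^\circ$ with $q$. So $2\langle q,r\rangle>\|q\|\|r\|\ge\|r\|^2$, which means $\|q-r\|<\|q\|$. By (2) there are at most $k$ such records, and therefore $|R|/h\le k$. □

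The standard greedy construction of codes (compare [15]) shows that linear growth in $k$ and exponential growth in $D$ both occur. Splitting each point into $k$ records is as in [7, 8].

**Theorem 3.** $F\ge k\,e^{D/8}$.

*Proof.* Hoeffding's inequality [16] states that a sum of $D$ independent uniform signs is at least $s>0$ with probability at most $e^{-s^2/(2D)}$. So for each $u\in\{\pm1\}^D$, at most a fraction $e^{-D/8}$ of the vectors $v\in\{\pm1\}^D$ have $\langle u,v\rangle\ge D/2$. A maximal set $U\subset\{\pm1\}^D$ with pairwise inner products below $D/2$ therefore has $|U|\ge e^{D/8}$.

Distinct $u,v\in U$ satisfy $\|u-v\|>\sqrt D=\|u\|$. Form a data set from the origin and, for each $u\in U$, $k$ distinct points sufficiently close to $u$. For each of these $k|U|$ points, the only other records closer to it than the origin are its $k-1$ companions. All $k|U|$ points are thus reverse $k$-nearest neighbors of the origin. □

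### C. Computational efficiency of the incremental LOF algorithm

For completeness, we derive the update counts that [2] obtains from its main theorem. Let $S$ be a data set and $S^+=S\cup\{p\}$ with $p\notin S$. An insertion passes from $S$ to $S^+$, and a deletion passes back.

**Theorem 4.** Among the records of $S$, an insertion or deletion changes at most $F$ $k$-distances, at most $kF$ lrd values, and at most $kF(F+1)$ LOF values.

*Proof.* Let $A$ be $k\mathrm{RNN}(p)$ in $S^+$, so that $|A|\le F$. A record of $S$ outside $A$ has the same $k$-distance and the same $k$NN in both data sets.

Let $B$ consist of the records $q\in S$ such that, for some $o\in A$, $\|q-o\|$ is less than the $k$-distance of $o$ in $S$. Then $A\subset B$ and $|B|\le k|A|$.

Take $q\in S\setminus B$ and $o\in k\mathrm{NN}(q)$. If $o\notin A$, its $k$-distance is unchanged. If $o\in A$, then $\|q-o\|$ is at least its $k$-distance in $S$, and hence also in $S^+$. In both cases the reachability distance is unchanged. So $\mathrm{lrd}(q)$ is unchanged.

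It follows that $\mathrm{LOF}(q)$ can change only if $q\in B$ or $q\in k\mathrm{RNN}(o)$ for some $o\in B$. There are at most $(F+1)|B|$ such records. □

**Corollary 2.** Fix $k$ and $D$, and suppose that every $k$NN set has exactly $k$ records. Assume, as in [2], an index that supports insertion, deletion, $k$NN queries and $k$RNN queries in $O(\log n)$ time. Then one update of the LOF values takes $O(\log n)$ time, and $N$ insertions into a data set of bounded initial size take $O(N\log N)$ time.

*Proof.* Store the $k$NN list, $k$-distance, lrd and LOF of each record. One reverse query finds $A$. Recompute the lists of its records, and compute that of $p$ if it is inserted. The set $B$ is read from the lists valid for $S$, and $|B|$ further reverse queries find the remaining affected records.

This takes $O(kF)$ index operations and $O(kF^2)$ evaluations of formulas with $k$ terms. By Theorem 1, both counts are bounded independently of $n$. □

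## IV. CONCLUSIONS AND FUTURE WORK

For distinct records in Euclidean space, the maximal number of reverse $k$-nearest neighbors satisfies

$$k\,e^{D/8}\le F\le12\,k\,2^D.$$

The upper bound follows from the one-line containment in Lemma 1 and the single sum in Eq. (3). It is asymptotically stronger than the bound of [2], and it requires neither a covering nor a selection procedure.

The same proof reaches the base $\sqrt3$. Rankin's bound [13], combined with $F\le k\tau_D$, gives the base $\sqrt2$. It would be interesting to reach that value with a body whose volume is as evident as that of a half-ball.
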